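# A SHORT PROOF OF THE BAI–ZHOU THEOREM BY DETERMINANTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bai and Zhou (2008) found the almost sure limiting spectral distribution of a sample covariance matrix built from independent columns. They assumed that the dimension is asymptotically proportional to the sample size, that quadratic forms in the columns concentrate, and that the columns share a second-moment matrix with bounded norm and a limiting spectral distribution. Their theorem is given a short, self-contained proof. One elementary inequality shows that a regularized determinant grows at the same exponential rate as its mean. The mean is an explicit sum, and the Marčenko–Pastur equation locates its dominant terms.

*Key words and phrases:* Cauchy–Binet formula, expected characteristic polynomial, limiting spectral distribution, Marčenko–Pastur equation, sample covariance matrices.

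## 1. Introduction

For each $n$, let $\mathbf X_1,\ldots,\mathbf X_n$ be independent random vectors in $\mathbb C^p$, where $p=p(n)$. They need not be centered or identically distributed, and the coordinates of each may be dependent. Let $\mathcal X_n=(X_{ik})$ be the $p\times n$ matrix with these columns, and put

$$\mathbf r_k=n^{-1/2}\mathbf X_k,\qquad \mathbf B_n=\frac1n\mathcal X_n\mathcal X_n^*=\sum_{k=1}^n\mathbf r_k\mathbf r_k^*.$$

The study of the limiting spectral distribution (LSD) of $\mathbf B_n$ began with Marčenko and Pastur (1967). Silverstein (1995) treated columns that are linear transforms of independent and identically distributed (i.i.d.) variables. Bai and Zhou (2008) replaced this structure by the concentration of quadratic forms; see also Pajor and Pastur (2009), and Diaconu (2026) for a correction to the original argument. The shortest proof of this kind known to us is that of Yaskov (2016). It treats real i.i.d. columns with identity population matrix, and it quotes the martingale step of Bai and Zhou. For a general population matrix, Yaskov (2014) replaces the columns by Gaussian ones and then quotes the Gaussian case. Louart (2021) gives non-asymptotic bounds by leave-one-out identities and a stability analysis.

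These arguments all work with traces of the resolvent. Carried out in full for a general population matrix, that method needs four things:

- a concentration inequality for the traces;
- bounds on their change when a column is removed;
- error estimates for approximate self-consistent equations;
- a uniqueness or stability theorem for those equations.

The proof below needs none of them. It works with

$$D_n(s)=\det(\mathbf I+\mathbf B_n/s),\qquad s>0,$$

which is an affine function of each $\mathbf r_k\mathbf r_k^*$. Because of this, $\mathbf ED_n(s)$ can be computed exactly, and a few lines give

$$\mathbf ED_n(s)\cdot\mathbf E\big[D_n(s)^{-1}\big]\le e^{o(n)}.$$

This is the only place where the concentration of quadratic forms is used. Markov's inequality then allows us to replace $D_n(s)$ by its mean, and what remains is a calculation with scalars.

Several ingredients are borrowed. Conditional expected characteristic polynomials of sums of independent rank-one matrices are the main tool of Marcus, Spielman and Srivastava (2015). The formula for the expected minors is classical; see van der Vaart (1965). Reading the coefficients of a real-rooted polynomial as the law of a Bernoulli sum is the device of Harper (1967). The passage between coefficients and zeros is developed in Van Assche, Fano and Ortolani (1987) and in Jalowy, Kabluchko and Marynych (2025). Steps 2 and 3 below are therefore known in substance, although we prove them in full. Comparing a partition function with its mean through a martingale is familiar from directed polymers (Bolthausen (1989)), and Xie (2026) uses expected log-determinants for a converse to the Marčenko–Pastur theorem. To our knowledge, what is new is the displayed inequality and its use to obtain the LSD.

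For a Hermitian matrix $A$, the empirical spectral distribution $F^A$ is the probability measure giving equal weight to each eigenvalue. The Stieltjes transform of a measure $F$ is $\int(x-z)^{-1}dF(x)$. We write $\|A\|$ for the spectral norm, $A\le A'$ when $A'-A$ is non-negative definite, and $\mathbb C^+$ for the open upper half-plane.

**Theorem 1.1.** *Let the columns be independent, and let three conditions hold as $n\to\infty$.*

1. *$\mathbf E\mathbf X_k\mathbf X_k^*=\mathbf T=\mathbf T_n$ for every $k$, and*
$$\varepsilon_n:=\frac1n\max_{k\le n}\ \sup_{0\le A\le\mathbf I}\mathbf E\big|\mathbf X_k^*A\mathbf X_k-\operatorname{tr}(A\mathbf T)\big|\to0,$$
*where the supremum is over non-random matrices.*
2. *$c_n:=p/n\to c\in(0,\infty)$.*
3. *$\sup_n\|\mathbf T_n\|<\infty$, and $F^{\mathbf T_n}$ converges weakly to a probability distribution $H$.*

*Then $F^{\mathbf B_n}$ converges weakly, almost surely, to a non-random probability distribution $F$. For $z\in\mathbb C^+$, its Stieltjes transform $m=m(z)$ solves*

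$$m=\int\frac{dH(t)}{t(1-c-czm)-z},\tag{1.1}$$

*and $\underline m=-(1-c)/z+cm$ solves*

$$z=-\frac1{\underline m}+c\int\frac{t\,dH(t)}{1+\underline mt}.\tag{1.2}$$

Condition 1 asks only for a first moment. The original statement, Theorem 1.1 of Bai and Zhou (2008), is the following special case.

**Corollary 1.1.** *Theorem 1.1 remains true if $\varepsilon_n\to0$ is replaced by the requirement that*

$$\max_{k\le n}\mathbf E\big|\mathbf X_k^*A_n\mathbf X_k-\operatorname{tr}(A_n\mathbf T)\big|^2=o(n^2)\tag{1.3}$$

*for every sequence of non-random $p\times p$ matrices $A_n$ with bounded norm.*

**Remark 1.1.** The maximum in (1.3) spells out the uniformity in $k$ that Bai and Zhou use in their proof and state in their Corollary 1.1. We claim no novelty for weakening (1.3). For real data, comparable or weaker conditions appear in Yaskov (2014, 2016) and Louart (2021).

**Remark 1.2.** For each $z\in\mathbb C^+$, equation (1.2) has only one solution in $\mathbb C^+$. Our proof does not use this fact. Its standard verification is included at the end for completeness.

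Section 2 records two consequences. Section 3 contains the proofs of Theorem 1.1 and Corollary 1.1, and does not depend on Section 2.

## 2. Applications

### 2.1. Linear transforms of i.i.d. variables

Condition 1 covers the model of Silverstein (1995), with non-random bounded $\mathbf T$, under two moments only. The verification is in the spirit of Proposition 2.1 of Yaskov (2016).

Let $\mathbf X_k=\mathbf T^{1/2}\mathbf Y_k$, where the entries of $\mathbf Y_1,\ldots,\mathbf Y_n$ are independent copies of a fixed variable $Y$ with $\mathbf EY=0$ and $\mathbf E|Y|^2=1$. For $0\le A\le\mathbf I$, write $(a_{il})=\mathbf T^{1/2}A\mathbf T^{1/2}$. Then

$$\mathbf X_k^*A\mathbf X_k-\operatorname{tr}(A\mathbf T)=\sum_{i\ne l}a_{il}\bar Y_{ik}Y_{lk}+\sum_ia_{ii}(|Y_{ik}|^2-1).$$

The first sum has second moment at most $2\sum|a_{il}|^2\le2p\|\mathbf T\|^2$. In the second sum, split $|Y_{ik}|^2$ according to whether it exceeds a level $R$, and center both parts. Bounding the lower part by its variance and the upper part by its mean gives

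$$\varepsilon_n\le\|\mathbf T\|\Big(\frac{(\sqrt2+R)\sqrt p}{n}+2c_n\mathbf E\big[|Y|^2;\,|Y|^2>R\big]\Big).$$

Letting $n\to\infty$ and then $R\to\infty$ proves the following.

**Theorem 2.1.** *In this model, conditions 2 and 3 imply the conclusion of Theorem 1.1.*

### 2.2. Log-determinants

Steps 1 and 2 of Section 3, together with (3.8), also give the limit of the log-determinant. For the model of Section 2.1 this is a known formula for channel capacity; see Tulino and Verdú (2004).

**Theorem 2.2.** *Under the assumptions of Theorem 1.1, fix $s>0$ and let $y=\underline m(-s)$. Then, almost surely,*

$$\lim\frac1n\log D_n(s)=\lim\frac1n\log\mathbf ED_n(s)=c\int\log(1+yt)\,dH(t)+sy-1-\log(sy).$$

## 3. Proof of Theorem 1.1 and Corollary 1.1

**Proof of Theorem 1.1.** By condition 3, $H$ has compact support in $[0,\infty)$. For $s>0$, define $y=y(s)>0$ by

$$sy+c\int\frac{yt}{1+yt}\,dH(t)=1.\tag{3.1}$$

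As a function of $y$, the left side increases from $0$ to $\infty$ with positive derivative. Hence $y(s)$ is well defined and differentiable, and $0<sy\le1$. Put

$$L(s)=c\int\log(1+yt)\,dH(t)+sy-1-\log y.\tag{3.2}$$

There are three steps.

1. $n^{-1}\log D_n(s)-n^{-1}\log\mathbf ED_n(s)\to0$ almost surely.
2. $n^{-1}\log\mathbf ED_n(s)\to L(s)-\log s$.
3. Differentiation in $s$ identifies the LSD.

In the first two steps $s$ is fixed and $D=D_n(s)$.

**Step 1. Comparison of the determinant with its mean.**

Let $\mathbf C_k=\mathbf I+s^{-1}\sum_{l\ne k}\mathbf r_l\mathbf r_l^*$, so that $0\le\mathbf C_k^{-1}\le\mathbf I$. The determinant of a rank-one update is

$$D=\det\mathbf C_k\cdot\big(1+s^{-1}\mathbf r_k^*\mathbf C_k^{-1}\mathbf r_k\big).\tag{3.3}$$

Removing the columns one at a time in this way gives $1\le\det\mathbf C_k\le D\le\prod_l(1+\mathbf r_l^*\mathbf r_l/s)$. By independence, these variables are integrable.

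Let $\mathbf E_k$ be conditional expectation given $\mathbf r_1,\ldots,\mathbf r_k$, and let $M_k=\mathbf E_kD$. Thus $M_0=\mathbf ED$ and $M_n=D$. Set

$$\alpha_k=\mathbf E_{k-1}\det\mathbf C_k,\qquad A_k=\alpha_k^{-1}\,\mathbf E_{k-1}\big[(\det\mathbf C_k)\,\mathbf C_k^{-1}\big].$$

Both depend only on $\mathbf r_1,\ldots,\mathbf r_{k-1}$. Also $0\le A_k\le\mathbf I$, because $A_k$ is a weighted average of values of $\mathbf C_k^{-1}$.

The columns are independent and $\mathbf C_k$ does not involve $\mathbf r_k$, so $\mathbf E_k$ and $\mathbf E_{k-1}$ agree on functions of $\mathbf C_k$. Applying $\mathbf E_k$ and then $\mathbf E_{k-1}$ to (3.3), we get

$$M_k=\alpha_k\Big(1+\frac{\mathbf X_k^*A_k\mathbf X_k}{ns}\Big),\qquad M_{k-1}=\alpha_k\Big(1+\frac{\operatorname{tr}(A_k\mathbf T)}{ns}\Big).$$

Since $M_k\ge\alpha_k$, and $\mathbf X_k$ is independent of $\mathbf r_1,\ldots,\mathbf r_{k-1}$,

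$$\mathbf E_{k-1}\frac{M_{k-1}}{M_k}\le1+\frac1{ns}\mathbf E_{k-1}\big|\mathbf X_k^*A_k\mathbf X_k-\operatorname{tr}(A_k\mathbf T)\big|\le1+\frac{\varepsilon_n}s.$$

Therefore $\mathbf E[M_k^{-1}]\le(1+\varepsilon_n/s)\,\mathbf E[M_{k-1}^{-1}]$ for each $k$, and so

$$\mathbf ED\cdot\mathbf E[D^{-1}]\le(1+\varepsilon_n/s)^n.\tag{3.4}$$

For $\delta>0$, Markov's inequality applied to $D/\mathbf ED$ and to its reciprocal now gives

$$\mathbf P\big(|\log D-\log\mathbf ED|>n\delta\big)\le e^{-n\delta}+e^{-n(\delta-\varepsilon_n/s)}.$$

This is summable in $n$ because $\varepsilon_n\to0$. The Borel–Cantelli lemma completes the step.

**Step 2. Computation of the mean.**

Multiplying all columns by one non-random unitary matrix changes neither $D$ nor the assumptions. We may therefore take $\mathbf T=\operatorname{diag}(\tau_1,\ldots,\tau_p)$. Expansion in principal minors and the Cauchy–Binet formula give

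$$D=\sum_{j\ge0}(ns)^{-j}\sum_{|S|=|K|=j}|\det\mathcal X_{S,K}|^2,$$

where $\mathcal X_{S,K}$ is the submatrix of $\mathcal X_n$ with rows $S$ and columns $K$.

This minor is a sum of $j!$ terms $\pm\prod_{k\in K}X_{\sigma(k)k}$, one for each bijection $\sigma:K\to S$. Since the columns are independent and $\mathbf T$ is diagonal, the terms are orthogonal in $L^2$, each with squared norm $\prod_{i\in S}\tau_i$. There are $\binom nj$ choices of $K$. With $b=sy\in(0,1]$, it follows that

$$\mathbf ED=\sum_{S\subseteq\{1,\ldots,p\}}w_{|S|}\prod_{i\in S}y\tau_i,\qquad w_j=\binom nj\frac{j!}{(nb)^j}=\prod_{l=0}^{j-1}\frac{1-l/n}{b}.$$

Let $J$ be a sum of $p$ independent Bernoulli variables with success probabilities $y\tau_i/(1+y\tau_i)$. The last formula says that

$$\mathbf ED=\mathbf Ew_J\cdot\prod_{i=1}^p(1+y\tau_i).\tag{3.5}$$

The factors of $w_j$ exceed $1$ exactly when $l<n(1-b)$, so $w_j$ is largest at $j_1=\lceil n(1-b)\rceil$. The choice (3.1) makes $J$ concentrate at the same place:

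$$\frac{\mathbf EJ}n\to c\int\frac{yt}{1+yt}\,dH(t)=1-b,\qquad\operatorname{Var}J\le\frac p4.$$

Let $j_0$ minimize $w_j$ over the integers $j\ge0$ with $|j-\mathbf EJ|\le\sqrt p$. By Chebyshev's inequality,

$$\tfrac34w_{j_0}\le\mathbf Ew_J\le w_{j_1}.\tag{3.6}$$

Both $j_0/n$ and $j_1/n$ tend to $1-b<1$. Whenever $j/n\to1-b$, convergence of Riemann sums gives

$$\frac1n\log w_j\to\int_0^{1-b}\log\frac{1-u}b\,du=b-1-\log b.$$

From (3.5), (3.6) and conditions 2 and 3, we conclude that

$$\frac1n\log\mathbf ED\to b-1-\log b+c\int\log(1+yt)\,dH(t)=L(s)-\log s.$$

**Step 3. Identification of the limit.**

Let $\underline F_n=c_nF^{\mathbf B_n}+(1-c_n)\delta_0$, which is the empirical spectral distribution of $n^{-1}\mathcal X_n^*\mathcal X_n$. By Steps 1 and 2, there is an event of probability one on which

$$\int\log(x+s)\,d\underline F_n(x)=\log s+\frac1n\log D_n(s)\to L(s)\quad\text{for all rational }s>0.$$

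Fix an outcome in this event, and let $G$ be any vague subsequential limit of $\underline F_n$. The function $\log((x+s)/(x+1))$ is continuous on $[0,\infty)$ and vanishes at infinity. Hence

$$\int\log\frac{x+s}{x+1}\,dG(x)=L(s)-L(1)\tag{3.7}$$

for rational $s>0$, and by continuity for all $s>0$. Differentiate (3.7), using (3.2) and then (3.1):

$$\int\frac{dG(x)}{x+s}=y+y'\Big(c\int\frac{t\,dH(t)}{1+yt}+s-\frac1y\Big)=y(s).\tag{3.8}$$

As $s\to\infty$ we have $y\le1/s\to0$, so $sy\to1$ by (3.1). Thus (3.8) shows that $G$ has total mass one. It also determines $G$, since a Stieltjes transform is analytic and determines its measure. By Helly's theorem, $\underline F_n$ converges weakly to a non-random probability distribution $\underline F$. Consequently $F^{\mathbf B_n}$ converges weakly to the probability distribution $F=c^{-1}(\underline F-(1-c)\delta_0)$, and $\underline m=-(1-c)/z+cm$ is the Stieltjes transform of $\underline F$.

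By (3.8), $\underline m(-s)=y(s)$, so (3.1) is exactly (1.2) at $z=-s$. The function $\underline m$ is analytic on $\mathbb C\setminus[0,\infty)$, positive for $z<0$, and non-real for non-real $z$. Its values therefore lie in $\mathbb C\setminus(-\infty,0]$, where the right side of (1.2) is an analytic function of $\underline m$. The identity theorem extends (1.2) to all $z\in\mathbb C\setminus[0,\infty)$.

Finally, multiply (1.2) by $\underline m$ and use $z\underline m=c-1+czm$. This gives

$$m=-\frac1z\int\frac{dH(t)}{1+\underline mt}=\int\frac{dH(t)}{t(1-c-czm)-z},$$

which is (1.1). $\square$

**Proof of Corollary 1.1.** Note that $\varepsilon_n\le2n^{-1}\operatorname{tr}\mathbf T<\infty$. For each $n$, choose an index $k_n$ and a matrix $0\le A_n\le\mathbf I$ that attain $\varepsilon_n$ to within $1/n$. By the Cauchy–Schwarz inequality and (1.3),

$$\varepsilon_n\le\frac1n+\frac1n\Big(\mathbf E\big|\mathbf X_{k_n}^*A_n\mathbf X_{k_n}-\operatorname{tr}(A_n\mathbf T)\big|^2\Big)^{1/2}\to0.\qquad\square$$

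**Proof of Remark 1.2.** The argument is the usual one; compare Silverstein and Bai (1995) and Bai and Zhou (2008). Let $v\in\mathbb C^+$ solve (1.2), and put $g_v(t)=vt/(1+vt)$. Taking imaginary parts gives

$$\Im z=\frac{\Im v}{|v|^2}\Big(1-c\int|g_v|^2\,dH\Big),$$

so $c\int|g_v|^2dH<1$. If $v'\ne v$ were another solution in $\mathbb C^+$, subtracting the two equations would give $c\int g_vg_{v'}\,dH=1$. This contradicts the Cauchy–Schwarz inequality. $\square$

## References

Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**, 425-442.

Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* **123**, 529-534.

Diaconu, S. (2026). On empirical spectral distributions for random tensor product models. arXiv:2602.01242.

Harper, L. H. (1967). Stirling behavior is asymptotically normal. *Ann. Math. Statist.* **38**, 410-414.

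Jalowy, J., Kabluchko, Z. and Marynych, A. (2025). Zeros and exponential profiles of polynomials I: Limit distributions, finite free convolutions and repeated differentiation. arXiv:2504.11593.

Louart, C. (2021). Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644, revised version.

Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* **72**, 507-536.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182**, 327-350.

Pajor, A. and Pastur, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* **195**, 11-29.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55**, 331-339.

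Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54**, 175-192.

Tulino, A. M. and Verdú, S. (2004). Random matrix theory and wireless communications. *Found. Trends Commun. Inf. Theory* **1**, 1-182.

Van Assche, W., Fano, G. and Ortolani, F. (1987). Asymptotic behaviour of the coefficients of some sequences of polynomials. *SIAM J. Math. Anal.* **18**, 1597-1615.

van der Vaart, H. R. (1965). A note on Wilks' internal scatter. *Ann. Math. Statist.* **36**, 1308-1312.

Xie, X. (2026). Radial Marchenko–Pastur laws: projection characterizations and rigidity. arXiv:2609.08328.

Yaskov, P. (2014). The universality principle for spectral distributions of sample covariance matrices. arXiv:1410.5190.

Yaskov, P. (2016). A short proof of the Marchenko–Pastur theorem. *C. R. Math. Acad. Sci. Paris* **354**, 319-322.
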